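# The Associative Capacity of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We define the associative capacity of a recurrent architecture as the number of random patterns it can retrieve from noisy cues when its weights are chosen optimally, and we compute it. Consider $N$ threshold neurons with $W$ weights, patterns written on $n$ of the neurons, and cues in which each bit is flipped with probability $\delta$. Under mild conditions on $n$, the associative capacity is asymptotic to $W\left(1+\frac{N-n}{n\,h(\delta)}\right)$, where $h$ is the binary entropy. The formula holds for linear threshold gates, for polynomial threshold gates of any fixed degree, and for Hopfield networks with symmetric weights. In particular, with a vanishing fraction of hidden neurons, a Hopfield network can retrieve $(1+o(1))N^2/2$ patterns and no more, at every noise level.

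## 1 Introduction

A recurrent network acts as a memory when it takes a corrupted copy of a pattern and restores the original. The basic question is how many patterns a given architecture can restore.

Baldi and Vershynin [4] measure an architecture by its capacity, the binary logarithm of the number of functions it implements, and they interpret this as the number of bits it can store. For a fully recurrent network with $N$ neurons and $W$ weights, their Theorem 5.1 gives $NW(1+o(1))$, or $N$ bits per weight. These bits are available to an observer who inspects the whole transition table. The count does not say how many of them the network itself can use.

The goal of this paper is to answer that question. If each bit of an $n$-bit pattern is flipped with probability $\delta$, the cue retains $n(1-h(\delta))$ bits of information and the network must supply the other $nh(\delta)$. Counting therefore bounds the number $K$ of patterns by $K\,nh(\delta)\le NW(1+o(1))$. We show that the true optimum satisfies:

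$$K\,nh(\delta)=W\big[N-n(1-h(\delta))\big](1+o(1)) \tag{1}$$

Each weight yields $N$ bits minus the information carried by the cue. Thus the capacity of [4] can be fully used when the patterns occupy a vanishing fraction of the network, and only then.

Equation 1 is a limit over all choices of weights and all retrieval times. The networks that attain it use self-connections, weights with $O(N)$ bits, and exponential time.

## 2 Recurrent Networks and Notations

A network has states $x\in\{0,1\}^N$. Neuron $i$ has a field $p_i(x)$, and the transition map $F$ sets $F(x)_i=1$ if $p_i(x)>0$ and $F(x)_i=0$ otherwise. Updates are synchronous. We consider two architectures, and $W$ denotes their number of parameters.

- In $\mathcal A_d[N]$, the fields are arbitrary multilinear polynomials of degree at most $d$. Here $W=N\binom{N}{\le d}\sim N^{d+1}/d!$.
- In the symmetric, or Hopfield, architecture $\mathcal S[N]$, we have $d=1$ and $p_i(x)=w_i+\sum_j w_{ij}x_j$, with $w_{ij}=w_{ji}$ and $w_{ii}\ge0$. Here $W=N(N+3)/2$.

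We call $n$ of the neurons visible and the others hidden. A cue $y\in\{0,1\}^n$ is placed on the visible neurons, and the hidden neurons start at 0. The cue is held in place during the first update, after which $x(t+1)=F(x(t))$. The network *retrieves* $\xi$ from $y$ if it reaches a fixed point whose visible part is $\xi$.

Any other fixed initial state of the hidden neurons would serve equally well. Indeed, after lowering the biases slightly so that no field vanishes, we can replace any $x_i$ by $1-x_i$ without leaving the architecture.

Fix $0<\delta<1/2$. A noisy cue for $\xi$ is $\xi\oplus e$, where the bits of $e$ are independent and equal to 1 with probability $\delta$. A network *stores* $\xi^1,\ldots,\xi^K$ if it retrieves each $\xi^\mu$ from a noisy cue with probability at least $1/2$. The *associative capacity* $K[\mathcal A]$ is the largest $K$ such that, with probability at least $1/2$, $K$ independent uniform patterns are stored by some network in $\mathcal A$.

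Throughout, $d$ and $\delta$ are fixed, $N$ is large, and $|y|$ is the number of ones in a word $y$.

## 3 The Associative Capacity

### 3.1 Known Results

For pairwise connections, the classical results are linear in $N$. Hopfield's rule [12] retrieves on the order of $N/\log N$ patterns exactly [16]. Without hidden neurons or self-connections, at most about $2N$ random patterns can be fixed points [7, 10], and gates of degree $d$ raise this to order $N^d$ [3]. The networks of Krotov and Hopfield [14] use one hidden neuron per pattern. Those of [19] have exponentially many fixed points, but these cannot be prescribed freely.

The number of functions is much better understood. Zuev [23] found the capacity of one linear gate, and the results of [4] have recently been sharpened by Xie [22] and Anthony [2]. Abu-Mostafa and St. Jacques [1] observed that a Hopfield network is described by order $N^3$ bits, although it holds at most $N$ arbitrary stable states.

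Feedback can extract the digits of a weight by successive comparisons, as Doron-Arad, Mehalel and Mossel [8] do for autoregressive threshold functions. Symmetric networks can simulate convergent asymmetric ones [17], with $6N+2$ neurons in place of $N$ [20]. These are the closest precedents for our construction. Both spend a constant fraction of the network on auxiliary machinery, which we must avoid.

### 3.2 The Capacity Formula

**Theorem 3.1** *Let $\mathcal A$ be $\mathcal A_d[N]$ or $\mathcal S[N]$. Suppose that $n/\log N\to\infty$ and $N-n\ge N^{0.9}$. Then:*

$$K[\mathcal A]=K_0(1+o(1)),\qquad K_0=W\left(1+\frac{N-n}{n\,h(\delta)}\right) \tag{2}$$

*More precisely, the following holds for every fixed $\varepsilon>0$.*

*(a) If $K\ge(1+\varepsilon)K_0$, then with probability $1-o(1)$ no network stores $K$ random patterns. This does not require the condition on $N-n$.*

*(b) If $K\le(1-\varepsilon)K_0$, then with probability $1-o(1)$ some network retrieves each of $K$ random patterns with probability at least $1-1/N$.*

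In short, when $N^{0.9}\le N-n=o(N)$, the associative capacity is one pattern per weight. It is $N^2/2$ for Hopfield networks, $N^2$ for general linear gates, and $N^{d+1}/d!$ in degree $d$. It is the same for 1% noise as for 49% noise, although counting would allow more than twelve times as many patterns in the first case.

We prove (a) in Section 4 and (b) in Sections 5 and 6.

## 4 The Upper Bound

A network can be described by $W$ tight constraints, as in sample compression [15], and each constraint costs about $N$ bits. We show that the constraints can be taken from different trajectories, in such a way that each one also reveals its own pattern. The exchange argument is in the spirit of Bárány's colorful Carathéodory theorem [5].

**Lemma 4.1** *Consider finitely many finite ordered lists of non-strict linear inequalities in $w\in\mathbb R^W$, with a common solution. One can mark at most $W$ inequalities, at most one per list, with the following property. The marked inequalities, turned into equations, have a solution, and every such solution satisfies all the inequalities in unmarked lists and all those that follow a mark in its list.*

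**Proof:** Consider markings with at most one mark per list and with linearly independent marked linear forms. Such a marking has at most $W$ marks. Let $L$ be the solution set of its equations. Call an inequality *live* if it lies in an unmarked list or follows a mark. Call the marking feasible if some point of $L$ satisfies all live inequalities. The empty marking is feasible. Choose a feasible marking that maximizes the sum of the positions of the marks, counted from 1.

Suppose that some point of $L$ violates a live inequality. Move toward it along a segment, starting from a point of $L$ that satisfies them all, and let $w$ be the last point that does. Some live inequality is tight at $w$ and violated just after. Its linear form is not constant on $L$, so it is independent of the marked forms. Mark it, and erase the earlier mark in its list if there is one. No new inequality becomes live, so $w$ shows that the new marking is feasible. The sum of positions has increased, a contradiction. $\square$

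**Theorem 4.2** *Let $m=nh(\delta)-\sqrt n\log_2\frac{1-\delta}{\delta}$, and assume $m\ge0$. The probability that $K$ random patterns can be stored is at most:*

$$(W+1)\,(3eN^2K)^W\;2^{\,W(N-n+m)-(m-2)K} \tag{3}$$

**Proof:** Draw one noisy cue $y^\mu$ for each pattern, independently. Call an error vector typical if it has at least $\delta n-\sqrt n$ ones. By Chebyshev's inequality this has probability at least $3/4$. Each particular typical vector has probability at most $2^{-m}$.

Let $\mathcal E$ be the event that all $K$ errors are typical and some network retrieves every $\xi^\mu$ from $y^\mu$. Given patterns that can be stored, $\mathcal E$ has probability at least $4^{-K}$. So it suffices to bound $4^K\Pr(\mathcal E)$.

On $\mathcal E$, take such a network, with map $F$ and trajectories $x^\mu(t)$. Choose $T_\mu\ge1$ such that $x^\mu(T_\mu)$ is fixed. For each $0\le t\le T_\mu$ and each neuron $i$ updated at time $t$, write the inequality:

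$$p_i(x^\mu(t))\ge1\ \text{ if }x_i^\mu(t+1)=1,\qquad p_i(x^\mu(t))\le0\ \text{ otherwise} \tag{4}$$

These inequalities are linear in the $W$ parameters, and a positive multiple of the given weights satisfies them. Form one list for each $\mu$, ordered by $t$ and then by $i$, and apply Lemma 4.1.

For each mark, record $\mu$, $i$, the state $x=x^\mu(t)$, its image $F(x)$, and which of the cases $t=0$, $0<t<T_\mu$, $t=T_\mu$ occurs. Call this record a certificate. Once the states are given, their images are the signs of at most $NW$ linear forms in $W$ variables. By Sauer's lemma [18], there are at most $(eN)^W$ such sign patterns. Hence the number of certificates with $b$ marks is at most $(3NK2^N)^b(eN)^W$.

A certificate determines the marked equations, and so it determines their solution $w^*$ of least norm. We regard $w^*$ as a network, whatever the signs of its self-connections.

If $\mu$ is marked, the certificate determines $\xi^\mu$. When $t=T_\mu$, it is the visible part of the recorded state. Otherwise the certificate gives $x^\mu(t+1)$, and from that state $w^*$ follows the original trajectory to its fixed point. For a fixed certificate, the resulting word equals the random pattern $\xi^\mu$ with probability at most $2^{-n}$.

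If $\mu$ is unmarked, then $w^*$ retrieves $\xi^\mu$ from $y^\mu$. Since $\xi^\mu$ is uniform, the cue is independent of its error vector. For a fixed certificate, the probability that retrieval succeeds with a typical error is therefore at most $2^{-m}$.

The pairs $(\xi^\mu,y^\mu)$ are independent, so:

$$\Pr(\mathcal E)\le\sum_{b=0}^{W}(3NK2^N)^b(eN)^W\,2^{-nb-m(K-b)} \tag{5}$$

The last term is the largest, which gives (3). $\square$

To obtain Theorem 3.1(a), it suffices to take $K=\lceil(1+\varepsilon)K_0\rceil$. We have $m\sim nh(\delta)$ and $\log(NK)=o(m)$. The binary logarithm of (3) is then $-(\varepsilon-o(1))W(N-n+m)$, which tends to $-\infty$.

## 5 Symmetric Networks as Register Machines

For the lower bound, nearly every neuron must serve both as storage and as working space. We first describe what such a network can be programmed to do. Let:

$$q=2\lceil\sqrt N\rceil,\qquad k=\lceil N^{1/3}\rceil \tag{6}$$

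A word $y\in\{0,1\}^q$ is *admissible* if $|y|$ is within $k$ of $q/2$. Words are ordered as binary numbers.

A *register machine* is a multitape Turing machine with a fixed finite program and $S$ tape cells, whose initial content does not depend on the cue. It also has a register $x$ made of $R\le q$ rows of $q$ bits, numbered from the bottom. The cue occupies $n$ positions of the register, and the other positions have fixed initial values.

Each position $j$ carries a polynomial $P_j(x)$ of degree at most $d$, with values in $[0,1)$, that does not involve the row of $j$. One tape holds a reference number $\rho\in[0,1)$, which is a fixed linear function of its bits. There are four register instructions:

- READ$(a)$ copies row $a$ to a tape.
- WRITE$(a,y)$ replaces row $a$ by $y$.
- STEP$(a,y)$ replaces row $a$ by a smaller word $y$, and every lower row by the largest admissible word.
- ASK$(j)$ returns whether $P_j(x)\ge\rho$.

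A run is *legal* if it halts within its tape space, keeps all rows admissible, uses at most $2^q$ WRITEs, and never makes $2^q$ consecutive steps without a WRITE or STEP. The number of STEPs is not restricted.

**Theorem 5.1** *For every register machine there is a network of degree $d$, with $Rq+O(Rk+S+q\log q)$ neurons, that reaches a fixed point displaying the final register whenever the run on the cue is legal. If $d=1$ and the coefficient of $x_i$ in $P_j$ always equals that of $x_j$ in $P_i$, the network is symmetric, with nonnegative self-connections.*

A symmetric network descends an energy function, so a long computation needs a supply of energy. As in [17, 20], we use a clock and widely separated scales of weights. There the clock is a separate counter, which would be too large here. Instead, the register powers the clock as it counts down.

**Proof:** *Step 1: cells.* Extend each row by $2k$ padding cells and one top cell, to length $\ell=q+2k+1$. Let $\omega=q/2+k$. An admissible word $y$ is represented with the top cell off and the first $\omega-|y|$ padding cells on, so the row has exactly $\omega$ ones. Let $X_a<2^\ell$ be the binary value of row $a$, with the top cell most significant, then $y$, then the padding. This value increases with $y$. The *full* word, which is the largest word with $\omega$ ones, exceeds all these representations.

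Add three rows of length $\ell$ with $\omega$ ones: two fuel rows numbered $0$ and $R+1$, initially full, and a buffer with value $Y$. For $0\le a\le R+1$, add two pairs of cells $(s_a,\bar s_a)$ and $(s'_a,\bar s'_a)$, initially $(0,1)$. We call $s_a$ and $s'_a$ switches.

Each row and each pair is a *group*. Each group $g$ has an additional cell $u_g$, initially 0, and is *locked* when $u_g=0$. Let $\Delta_g$ be the number of ones in $g$ minus its normal number, which is $\omega$ for a row and 1 for a pair. Every cell is a neuron.

*Step 2: the controller.* Arrange the cells in a square array of side $O(q)$. Give each row and each column of this array two control neurons, and let $r_v^\pm,c_v^\pm$ be the four that belong to cell $v$. With one more control neuron $z$, the basic field of $v$ is:

$$6x_v-3+2(r_v^++c_v^+)-2(r_v^-+c_v^-)-z+\tfrac12\big(P_v(x)-\rho+\eta\big) \tag{7}$$

The last term is present only at register positions, and the bits of $\rho$ are carried by further control neurons. We take $\eta>0$ so small that $P_v-\rho+\eta$ always lies in $(-1,1)$, is nonzero, and is positive exactly when $P_v\ge\rho$.

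With no signal, every cell keeps its value. Turning on $r_v^+,c_v^+$ *raises* $v$, and turning on $r_v^-,c_v^-$ *lowers* it. When $x_v=0$, turning on $r_v^+,c_v^+,z$ while presenting $\rho$ *probes* $v$: the cell rises exactly when $P_v\ge\rho$. In each case the other cells keep their values, and prolonging the signal has no further effect.

The signals come from a controller, which for now is an asymmetric threshold network simulating a Turing machine. One machine step is a constant-depth circuit of $O(S+q)$ AND, OR and NOT gates of unbounded fan-in, including the decoders for the control neurons. We layer this circuit and close it into a ring, with a circulating token that enables one layer at a time. The slowdown is constant.

For each row, the controller has a neuron comparing $X_a$ with a number on a tape. Thus it can read a row by binary search in $O(q)$ steps. It waits two steps at the start and after every signal, and sends no signals after halting.

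*Step 3: the energy.* Let $\Lambda$ and $\Gamma$ be large numbers, fixed in Step 7. Put $\Lambda_a=\Lambda2^{(\ell+2)a}$ and $V_a=\sum_{b<a}\Lambda_bX_b$, so that $0\le V_a\le\Lambda_a/4$. Define:

$$U=\sum_{a=0}^{R+1}\Big[\Lambda_aX_a+s'_a\Lambda_a(Y-X_a)+s_a\big(\Lambda_a(Y-X_a-\tfrac12)-V_a\big)\Big] \tag{8}$$

$$E=U+\Gamma\sum_g\Delta_g(\Delta_g+u_g) \tag{9}$$

From the field of each cell $v$, subtract $\partial_vE=E|_{x_v=1}-E|_{x_v=0}$. Since $E$ is quadratic, this adds only biases and symmetric connections.

If $g$ is locked and $\Delta_g=0$, any flip in $g$ raises the second term of (9) by $\Gamma$, so $g$ is frozen. If $g$ is unlocked and $\Delta_g\in\{0,-1\}$, flips that keep $\Delta_g$ in this set leave that term unchanged. All other flips raise it by $2\Gamma$ and do not occur. The cell $u_g$ obeys (7) when $\Delta_g=0$, and stays on when $\Delta_g=-1$.

Call a group *free* if $U$ does not depend on its cells when all other cells keep their present values. The controller can rewrite a free group in $O(q\log q)$ steps. It unlocks the group, alternately lowers and raises one cell, and locks it again. By (8):

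- the buffer is free when all switches are off;
- the pair of $s'_a$ is free when $Y=X_a$;
- row $a$ is free when $s'_a$ is the only switch on;
- rows $0,\ldots,a$ are free when $s_a$ is the only switch on.

*Step 4: the instructions.* Between operations, all groups are locked and all switches are off.

To perform ASK$(j)$ for $j$ in row $a$, copy that row to the buffer and turn $s'_a$ on. Rewrite the row so that $x_j=1$, which does not change $P_j$. Unlock the row, lower $j$, probe $j$, and read the result. Then raise $j$, lock the row, restore its content, and turn $s'_a$ off.

A *move at $a$* decreases row $a$ and rewrites at most two lower rows, as follows.

1. Copy row $a$ to the buffer, so that $\partial_{s_a}U\le-\Lambda/2$.
2. Unlock the pair of $s_a$ and lower $\bar s_a$. One step later, $s_a$ rises by itself. Lock the pair.
3. Rewrite the rows. Now $X_a\le Y-1$, so $\partial_{s_a}U\ge\Lambda/4$.
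4. Unlock the pair, whereupon $s_a$ falls by itself. Raise $\bar s_a$ and lock the pair.

WRITE$(a,y)$ is a move at $R+1$. It replaces that fuel row by the preceding word with $\omega$ ones, rewrites row $a$, and makes row 0 full. STEP$(a,y)$ consists of moves at $a,a-1,\ldots,1$, each giving its own row the required word and making the row beneath it full. Every other machine step is followed by a move that replaces row 0 by its predecessor.

Since $\binom\ell\omega>2^q$, a legal run exhausts neither fuel row. At most one cell changes at any time. For some $L=O(q\log q)$, a switch $s_a$ rises at least once in every $L-2$ controller steps until the run ends.

*Step 5: making the controller symmetric.* Replace the controller by three copies $A_0,A_1,A_2$ of its neurons, with the following forward inputs.

- A neuron of $A_1$ receives $\epsilon$ times its original field, evaluated on $A_0$ and the cells.
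- A neuron of $A_2$ receives $2y'-1$, where $y'$ is its copy in $A_1$.
- A neuron of $A_0$ receives $B_0(2y''-1)$, where $y''$ is its copy in $A_2$.

The cells take their signals from $A_0$. Make all these connections symmetric. Choose $\epsilon>0$ so small that the reverse connections from $A_1$ cannot change the sign of any nonzero value of (7). Choose $B_0$ larger than the total absolute weight between $A_0$ and the cells.

Suppose that clock neurons $\phi_0,\ldots,\phi_5$ are available, with $\phi_p$ on at times congruent to $p$ modulo 6. To the field of each neuron $y$ in the three copies, add:

$$B\,(2y-1+\phi_{\rm read}-2\phi_{\rm clear}) \tag{10}$$

Here $B$ exceeds the absolute value of the rest of the field. The pair $(\phi_{\rm read},\phi_{\rm clear})$ is $(\phi_0,\phi_3)$ for $A_1$, $(\phi_2,\phi_5)$ for $A_2$, and $(\phi_4,\phi_1)$ for $A_0$. Initially $A_0$ holds the controller's initial state and the other two copies are zero.

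A copy is set to zero by its clear signal, and holds its value when it has no signal. When it reads, both it and the next copy in the cycle are zero. Then (10) vanishes and its forward input decides. Hence each period performs one controller step. The state numbered $\tau$ is present in $A_0$ at times $6\tau-1$, $6\tau$ and $6\tau+1$, and $A_0$ is zero in between. Each signal therefore lasts three time steps, which is harmless.

*Step 6: the clock.* By the timing just described, a lowered cell $\bar s_a$ first equals 0 at a time $6\tau$, and $s_a$ first equals 1 at time $6\tau+1$. Introduce neurons $f_1,f_2,\ldots,f_{6L+4}$ with:

$$f_1(t+1)=\bigvee_as_a(t),\qquad f_2(t+1)=f_1(t),\qquad f_3(t+1)=f_1(t)\wedge\neg f_2(t) \tag{11}$$

and $f_i(t+1)=f_{i-1}(t)$ for $i\ge4$. Let $\phi_p(t+1)$ be the OR of the $f_i(t)$ with $i\ge5$ and $i\equiv p-1\pmod 6$.

A rise of $s_a$ launches one pulse, which is at $f_i$ at time $6\tau+i$ for $i\ge3$. The pulse supplies $L$ complete periods, and overlapping pulses are in phase. Initially $f_6$ and $\phi_0$ are the only clock neurons on, which provides the first pulse. By Step 4, the clock runs without interruption until the machine halts. The last pulse then dies at the end of a period, and the network is at a fixed point.

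The clock is an acyclic circuit. Realize its gates with fields that never vanish. Scale them, in reverse topological order, until the margin of each gate exceeds the total absolute weight of its outgoing connections. All its connections can then be made symmetric without changing its behavior. Outside the clock, only the cells $s_a$ receive new reverse connections.

*Step 7: constants and the first update.* Choose $\Lambda/4$ larger than the total absolute value of the terms in the field of any $s_a$ other than $\partial E$. Then choose $\Gamma$ larger than the total absolute value of the terms not involving $\Gamma$ in the field of any cell. This justifies Steps 3 and 4.

The padding of rows $1,\ldots,R$ must still be set, since it depends on the cue. Let it start at zero. Add a start neuron that is on at time 0 and is kept off afterwards by a sufficiently negative bias. Connect it symmetrically to the $p$-th padding cell of each of these rows, with weight $-(2p-2)\Gamma$. In a row containing $y$, the terms involving $\Gamma$ in the field of that cell at time 0 sum to:

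$$\Gamma\big(2(\omega-|y|-p)+1\big) \tag{12}$$

So exactly the first $\omega-|y|$ padding cells turn on. Connect the start neuron to every other hidden cell strongly enough to keep that cell at its initial value. The visible cells are held by the cue. At time 1, all groups are therefore locked with $\Delta_g=0$, and the simulation proceeds.

There are $Rq+O(Rk+q)$ cells, $O(S+q)$ controller neurons and $O(L)$ clock neurons. All self-connections are nonnegative, and all terms other than the $P_j$ are linear and symmetric. $\square$

Goles and Martínez [11] constructed symmetric networks with transients of length $2^{N/3}$. Theorem 5.1 gives the optimal exponent.

**Corollary 5.2** *The longest transient in $\mathcal S[N]$ has length $2^{N(1-o(1))}$.*

**Proof:** Take no cue, $P_j=0$, $S=O(q)$ and $Rq=N-O(N^{5/6})$. Use STEP to count down through all registers with admissible rows. By Hoeffding's inequality there are at least $2^{Rq-1}$ of them. No transient is longer than $2^N$. $\square$

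## 6 The Lower Bound

### 6.1 Reading the Weights

Reading $b$ digits of a weight by plain binary search requires $b$ reference neurons, whose own weights store nothing. We instead use a short reference and a sweep of about $b$ register bits, all of whose weights carry data.

Let $\lambda=\lceil N^{1/7}\rceil$ and $Q=2^\lambda$, and let $G$ be the least power of two with $G\ge(N+1)^d$. For $1\le s\le\lceil N/\lambda\rceil$, choose digits $w_{j,I,s}\in\{0,\ldots,Q-1\}$, where $I$ ranges over the sets of at most $d$ positions outside the row of $j$. With $x^I=\prod_{i\in I}x_i$, put:

$$D_{j,s}(x)=\sum_Iw_{j,I,s}\,x^I,\qquad P_j(x)=\sum_s\frac{D_{j,s}(x)}{(GQ)^s},\qquad\rho=\sum_s\frac{Qc_s+e_s}{(GQ)^s} \tag{13}$$

Since $0\le D_{j,s}<GQ$, the numbers $D_{j,s}(x)$ are the digits of $P_j(x)$ in base $GQ$. The reference tape holds the integers $0\le c_s<G$ in binary, and the bits $e_s$. Its length is $O(N^{6/7}\log N)$, and the other tapes will be shorter. By Theorem 5.1, a network of $N$ neurons accommodates a register with:

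$$Rq=N-O(N^{6/7}\log N) \tag{14}$$

A *slot* is a pair $(j,I)$ with $|I|=d$. In the symmetric case we identify $(j,\{i\})$ with $(i,\{j\})$. There are $W'=W(1-o(1))$ slots. The digits of a slot, in order of $s$, form a string of at least $N$ bits.

**Lemma 6.1** *Let all digits be independent and uniform, apart from this identification. Let the register be random, and suppose that the register and the slot digits are jointly independent of the digits with $|I|<d$. Fix a slot and a position $b\le N$ with $r=\lceil b/q\rceil+3\le R$.*

*There is a routine with the following property outside an event of probability at most $2^{-q/2}$. If every row $y$ above row $r$ has $|y|$ within $k/2$ of $q/2$, the routine returns bit $b$ of the slot, leaves the word $0101\ldots$ in rows $1,\ldots,r$, and restores the other rows. It keeps all rows admissible, uses $O(R)$ WRITEs, and makes polynomially many steps between register changes.*

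**Proof:** Let the slot be $(j,I)$ and let $s=\lceil b/\lambda\rceil$. Call $x$ a *solution* if $D_{j,1}(x),\ldots,D_{j,s}(x)$ are all divisible by $Q$.

The machine can recognize a solution. Using ASK, it finds the largest representable $\rho\le P_j(x)$, one bit at a time from the most significant. If the first $s'-1$ digits of $\rho$ and $P_j(x)$ agree, then $c_{s'}=\lfloor D_{j,s'}(x)/Q\rfloor$, and $e_{s'}=0$ exactly when $Q$ divides $D_{j,s'}(x)$. By induction, $x$ is a solution exactly when $e_1=\cdots=e_s=0$, and in that case $D_{j,s}(x)=Qc_s$.

For each assignment of the positions of $I$ above row $r$, the routine counts down with STEP through all admissible contents of rows $1,\ldots,r$. It computes the average, over the solutions that it meets, of:

$$2^d\chi_I(x)D_{j,s}(x),\qquad\text{where }\chi_I(x)=\prod_{i\in I}(2x_i-1) \tag{15}$$

It rounds this average to an integer and resets the rows. The average is a Chow parameter [6] of a sample selected by subset-sum hashing [13]. We show that it rounds to $w_{j,I,s}$.

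Let $\Omega$ be the set of assignments given to the varied positions. If the row of $j$ is swept, we omit it from $\Omega$, since it only multiplies all counts by the same factor. By Hoeffding's inequality, $\Omega$ misses at most a fraction $2Re^{-2k^2/q}=o(Q^{-2})$ of its cube. So every nonconstant character $\chi_J$ of this cube has average at most $Q^{-2}$ on $\Omega$, in absolute value. Put $\nu=|\Omega|Q^{-s}$. Our choice of $r$ gives $2^q\le\nu\le2^{4q+d}$.

Take distinct $u,u'\in\Omega$, and let $D=(D_{j,1},\ldots,D_{j,s})$ modulo $Q$. The difference $D(u)-D(u')$ is uniform. For $d=1$, this is because it does not involve the unvaried positions, and some uniform digit enters each coordinate with coefficient $\pm1$. For $d>1$, the same argument applies after conditioning on the register and on the digits of degree at least two. The constant digits then make $D(u)$ uniform and independent of the difference. Thus the events that the points of $\Omega$ are solutions are pairwise independent, each with probability $Q^{-s}$.

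The sum of any $\chi_J$ over the solutions therefore has variance at most $\nu$. By Chebyshev's inequality, all these sums with $|J|\le2d$ are within $\nu Q^{-2}$ of their means, except with probability $G^2Q^4/\nu\le2^{-q/2}$. In that case there are $\nu(1+o(1))$ solutions, so counters of $O(q)$ bits suffice. Moreover, each nonconstant $\chi_J$ with $|J|\le2d$ has average $O(Q^{-2})$ over the solutions.

On the varied positions, $D_{j,s}$ is a combination of at most $G$ characters of degree at most $d$, with coefficients bounded by $GQ$. The coefficient of $\chi_I$ is $2^{-d}w_{j,I,s}$. The average of (15) is therefore $w_{j,I,s}+O(G^2/Q)=w_{j,I,s}+o(1)$. $\square$

In short, by overwriting about $b$ neurons, the network can read the first $b$ bits of almost every weight while the other neurons keep their content.

### 6.2 Storing the Patterns

The two terms of Equation 2 correspond to two ways of storing a pattern. The first $N-n$ or so bits of a weight can be read without disturbing the cue, so they need only supply the information that the cue lacks. The remaining $n$ bits hold one entire pattern, which is read after discarding the cue.

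**Proof of Theorem 3.1(b):** Let $r_0=R-\lceil n/q\rceil$. Place the visible positions $1,\ldots,n$ in order from row $r_0+1$ upward, so that position $i$ lies in row $r_0+\lceil i/q\rceil$. The other positions start with alternating values. By (14) and the assumption $N-n\ge N^{0.9}$:

$$b_0:=(r_0-4)q=(N-n)(1-o(1)) \tag{16}$$

Let $\beta=\lceil\min(\log^2N,\sqrt{n\log N})\rceil$, so that $\beta/\log N\to\infty$ and $\beta=o(n)$. Split each pattern into an initial *key* of $\kappa$ bits, with $\beta\le\kappa<2\beta$, followed by blocks of length $\beta$.

Fix $0<\gamma<1-h(\delta)$ and let $\sigma=\lceil(h(\delta)+\gamma)\beta\rceil$. The coding theorem for linear codes [9] gives a binary $\sigma\times\beta$ matrix $A$ of rank $\sigma$ with the following property. With probability $1-2^{-\Omega(\beta)}$, the error $e$ in a block is the unique vector with the fewest ones among those with syndrome $Ae$ modulo 2. We put $A$ on a tape, and use it for coding with side information as in [21].

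*Storage.* The first $W'$ patterns receive one slot each. For $i>\kappa$, bit $i$ of such a pattern is bit $b_0+i$ of its slot. The first $b_0$ bits of all the slots form a table. It holds the keys of all the patterns, and the block syndromes of $K_1$ further patterns. There is room for:

$$K_1=\left\lfloor\frac{W'(b_0-\kappa)}{\kappa+\sigma n/\beta}\right\rfloor=\frac{W(N-n)}{n(h(\delta)+\gamma)}(1-o(1)) \tag{17}$$

All unused bits, and all digits with $|I|<d$, are drawn independently and uniformly. Since $A$ has full rank and no pattern bit belongs to two stored items, all digits are independent and uniform.

*Retrieval.* The machine reads all the keys and selects the one nearest to the first $\kappa$ bits of the cue. Reading the table overwrites only rows below the cue.

If the selected pattern is stored by syndromes, the machine treats the blocks in turn. It reads the stored syndrome and adds the syndrome of the cue block. It finds the error by exhaustive search, in $2^{O(\beta)}$ steps, and corrects the block.

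If the pattern has its own slot, the machine first writes $0101\ldots$ in every row. Then, for $i=n,n-1,\ldots,\kappa+1$, it reads bit $b_0+i$ of the slot and writes it at position $i$. This read overwrites only the lowest

$$\lceil(b_0+i)/q\rceil+3=r_0+\lceil i/q\rceil-1 \tag{18}$$

rows, which lie below position $i$. The bits already written are therefore preserved.

In both cases the machine finally writes the key and halts.

*Errors.* Fix $\mu$, and consider the ideal run in which every read is correct, key $\mu$ is selected, and every block is decoded correctly. It makes polynomially many reads, at addresses determined by $\mu$. Before each read, its register is a function of the patterns and the noise, so Lemma 6.1 applies. Between reads, each row consists of independent uniform bits and at most two alternating stretches.

The actual run agrees with the ideal run, and is legal, unless one of the following polynomially many events occurs in the ideal run:

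- a given read falls in the exceptional event of Lemma 6.1, with probability at most $2^{-q/2}$;
- a given row $y$ between reads has $|y|$ farther than $k/2$ from $q/2$, with probability $e^{-\Omega(k^2/q)}$;
- a given wrong key is at least as close to the cue as key $\mu$, with probability $e^{-\Omega(\beta)}$;
- a given block error is not recovered from its syndrome, with probability $2^{-\Omega(\beta)}$.

The second and third bounds follow from Hoeffding's inequality. The failure probability for pattern $\mu$, averaged over the patterns, digits and noise, is thus smaller than any fixed power of $1/N$.

There are polynomially many patterns. By Markov's inequality and a union bound, with probability $1-o(1)$ over the patterns and digits, every pattern has failure probability at most $1/N$ over the noise. Theorem 5.1 turns the machine into a network of the required architecture, with any spare neurons left idle. Finally, $W'+K_1\ge(1-\varepsilon)K_0$ when $\gamma$ is small enough and $N$ is large. $\square$

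## 7 Conclusion

We have determined, to leading order, how many random patterns a recurrent threshold network can retrieve. The answer is one pattern per weight, plus one further pattern per weight for every $nh(\delta)$ hidden neurons. Symmetry and the degree of the gates matter only through the number of weights. When $n=o(N)$, the information that the network supplies equals the whole capacity computed in [4]. For longer patterns it is strictly smaller, because the same neurons must hold the cue and read the weights.

Three questions remain open. We do not know whether Equation 2 can be attained in polynomial time, whether it can be attained with random asynchronous updates, or how far the requirement of $N^{0.9}$ hidden neurons can be reduced.
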